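# Two dimensions for free: The number of scenarios needed for policy search in diffusive MDPs and POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The PEGASUS method evaluates all policies on the same $m$ random scenarios. For a class of $2^N$ policies, the usual guarantee asks for $m$ proportional to $N$. We show that far fewer scenarios can suffice in *diffusive* systems. These live on a torus and take $H$ steps, each with a drift of size $O(1/H)$ and additive Gaussian noise of covariance $I/H$. Policies are memoryless and observe $d$ coordinates of the state, and the effect of an action depends only on those coordinates. The bounded drift, the bounded reward and the policies may all be discontinuous. Suppose the simulator adds the same noise under every policy. Then, for fixed state dimension, fixed bounds and a small fixed accuracy, the worst-case number of scenarios needed for uniform convergence has order $N/H+1$ if $d=1$, $N/H+\log N$ if $d=2$, and $N/H+N^{1-2/d}$ if $d\ge3$. Our dependence on the accuracy is optimal up to an arbitrarily small power. We also show that hashing the simulator's random numbers can raise the requirement to order $N$. For $d=2$ and $H\ge N$, this is an exponential gap between two exact simulators of the same system.

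## 1 Introduction

Policy search in a large Markov decision process (MDP), or in a partially observable one (POMDP), is often carried out in a simulator whose random numbers have been drawn in advance. This is the PEGASUS method of Ng and Jordan [12]. Each draw is called a scenario, and the average return over $m$ scenarios is a deterministic objective that can be handed to an optimizer. The danger is that the optimizer finds a policy that exploits those particular scenarios. With a rich enough policy class, it can in effect learn their futures [14].

Existing guarantees against this are modeled on supervised learning. For $2^N$ policies, a union bound shows that $O(N/\epsilon^2)$ scenarios suffice. For infinite classes, $N$ is replaced by a quantity built from the VC dimension [10, 12], the pseudo-dimension [9, 12], the amount of arithmetic performed [2], or Lipschitz constants [20]. Ng and Jordan also made two observations in a small gridworld. Good policies were found with very few scenarios, and performance fell when the random numbers were passed through a hash function. The union bound treats all simulators alike, and cannot say how large either effect may become.

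In this paper, we answer this question for discretized controlled diffusions on a torus, run for a fixed amount of physical time. If policies observe $d$ coordinates and make $H$ decisions, then the role of $N$ is taken by

$$
\kappa=\kappa_d(N,H)=\frac NH+\begin{cases}1& d=1,\\ \log_2N& d=2,\\ N^{1-2/d}& d\ge3.\end{cases}\qquad(1)
$$

About $\kappa/\epsilon^2$ scenarios suffice for *every* class of $2^N$ memoryless policies, and this many are necessary for lookup tables. No continuity is assumed of the drift, the reward or the policies. For example, a two-action table on an $n\times n$ grid has VC dimension $n^2$. Yet when $H\ge n^2$, order $\log n$ scenarios evaluate all such tables to any fixed accuracy. With a hashed simulator, order $n^2$ may be needed. Note also that $\k_{}$ decreases as the controller acts more often, whereas the bounds of [12] grow with the number of steps.

A saving of two dimensions is known in the statistics of a single, fixed diffusion. It appears in invariant density estimation [4] and in the convergence of occupation measures [19]. In one dimension, uniform limit theorems hold without entropy conditions [17]. In our problem the diffusion is not fixed, since its drift is chosen after the noise has been seen. To handle this we draw on the theory of regularization by noise. We use Davie's averaging estimates along perturbed paths [6] (see also [3]), the Itô–Tanaka trick [7], and Shaposhnikov's use of the stochastic flow to sum local errors [16]. Euler schemes with a fixed irregular drift are studied in [5]. To our knowledge, these works do not give bounds that hold simultaneously over an arbitrary class of drifts chosen with knowledge of the paths.

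Section 2 defines the systems and the simulator, and Section 3 explains informally where (1) comes from. Section 4 states our results, and Section 5 concludes. All proofs are in the appendices.

## 2 Preliminaries

The state space is the torus $(\mathbb R/\mathbb Z)^{d_S}$. The **observation** $o$ consists of the first $d$ coordinates of the state $s$, where $1\le d\le d_S$. The action set $A$ and the initial-state distribution are arbitrary. Let $H\ge1$ be the number of steps, and put $h=1/H$. A **diffusive POMDP** has transitions

$$
s_{t+1}=s_t+h\big(b_0(s_t)+b(o_t,a_t)\big)+\sqrt h\,z_t \pmod 1,\qquad(2)
$$

where the $z_t$ are independent standard Gaussian vectors. Its return is

$$
G=h\sum_{t=0}^{H-1}\big(R_0(s_t)+R(o_t,a_t)\big).
$$

The functions $b_0,b,R_0,R$ are measurable and bounded in norm by a constant $B\ge1$. When $d=d_S$ we have an MDP, and the drift and reward are arbitrary bounded functions of the state and action.

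A **policy** $\pi$ is a measurable map from observations to actions. Its **value** $V(\pi)$ is its expected return. We collect its drift and reward into one **field**,

$$
f_\pi(s)=\big(b_0(s)+b(o,\pi(o)),\ R_0(s)+R(o,\pi(o))\big).
$$

A **deterministic simulative model** [12] is a function $g(s,a,p)$ that has the correct next-state distribution when $p$ is uniform on a cube. The **natural model** computes $z_t$ by applying the inverse normal distribution function to each coordinate of $p$, and then applies (2). We use this model except in Section 4.4.

A **scenario** is an initial state together with independent uniform inputs $p_0,\dots,p_{H-1}$. It determines the return $G(\pi)$ of every policy. Let $\hat V(\pi)$ be the average return over $m$ independent scenarios. For a policy class $\Pi$, we study

$$
\mathrm{err}_m=\mathbf E\sup_{\pi\in\Pi}|\hat V(\pi)-V(\pi)|.
$$

By Jensen's inequality, $\mathrm{err}_m$ is nonincreasing in $m$. Suprema over infinite policy classes are assumed to be measurable.

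## 3 Policies at different resolutions

This section is informal, and nothing later depends on it.

Write a field as a sum of components that oscillate on length scales $r=1,\frac12,\frac14,\dots$. The noise carries the state across a distance $r$ in time $r^2$. Hence, if $r\ge\sqrt h$, a trajectory sees about $r^{-2}$ unrelated values of the component at scale $r$. These largely cancel, and their total effect is of order $r$. The component has about $r^{-d}$ degrees of freedom, so it should contribute about

$$
r\sqrt{r^{-d}/m}=\sqrt{r^{2-d}/m}
$$

to the uniform error. Once $r^{-d}$ reaches $N$, or $r$ reaches $\sqrt h$, we can treat all finer scales together with a union bound over $\Pi$. Adding the squares of these contributions gives $\kappa/m$.

Feedback creates two difficulties. First, a policy that knows the scenarios may steer each trajectory so that the fine oscillations do not cancel. Second, a small displacement may be amplified by the dynamics. A field at scale $r$ has Lipschitz constant $1/r$, so the usual stability bound allows amplification by $e^{1/r}$.

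We resolve the first difficulty by showing that bounded drift gives too few ways of steering. For the second, we show that the flow of a coarse approximation to the field is stable on most scenarios. Each scenario is then compared with the finest approximation up to which this stability holds.

## 4 Main theoretical results

### 4.1 The case of finite policy classes

Our main theorem covers any class whose members can be stored in $N$ bits, however those bits are interpreted.

**Theorem 1** *Let a diffusive POMDP be given, with its natural model. Let $|\Pi|\le2^N$ with $N\ge2$, and let $\kappa$ be as in (1). For every $0<\alpha<1/4$ there is a constant $C$, depending only on $d_S$, $B$ and $\alpha$, such that for all $m\ge1$,*

$$
\mathrm{err}_m\le C\,(\kappa/m)^{1/2-\alpha}.\qquad(3)
$$

The proof is in Appendix A. Since returns are bounded, McDiarmid's inequality gives the following guarantee for policy search.

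**Corollary 2** *In the setting of Theorem 1, for every $\alpha>0$ there is $C=C(d_S,B,\alpha)$ such that the following holds for $\epsilon,\delta\in(0,1)$. If*

$$
m\ge C\big(\kappa\,\epsilon^{-2-\alpha}+\epsilon^{-2}\log(1/\delta)\big),
$$

*then with probability at least $1-\delta$ we have $|\hat V(\pi)-V(\pi)|\le\epsilon$ for all $\pi\in\Pi$. In that event, any maximizer of $\hat V$ has value within $2\epsilon$ of the best in $\Pi$.*

The exponent of $N$ depends on the dimension of the observation, and not on that of the state. In particular, with a scalar observation the bound does not depend on the size of the class as long as $N\le H$.

### 4.2 The case of infinite policy classes

The next result uses the hypothesis on $\Pi$ of Theorem 1 in [12].

**Theorem 3** *Let a diffusive POMDP with two actions be given, with its natural model. Suppose the initial observation has density at most $B$, and $\Pi$ has VC dimension at most $v$, where $v\ge1$. Then (3) holds with $N=\lceil C'v\log(2mH)\rceil$, where $C'$ depends only on $d_S$ and $B$.*

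The proof, in Appendix B, builds a finite class that with high probability reproduces the simulated trajectories of every policy in $\Pi$.

### 4.3 Fewer scenarios are insufficient

Let $N\ge2^d$ and $n=\lfloor N^{1/d}\rfloor$. Divide the observation space into $n^d$ equal cubes, called cells. Let $\Pi_n$ be the class of all lookup tables that assign an action in $\{-1,1\}$ to each cell, so that $|\Pi_n|\le2^N$.

**Theorem 4** *Take $\Pi=\Pi_n$, zero drift, a uniform initial state and the natural model. There is $c=c(d)>0$ such that:*

*(a) With reward $R(o,a)=a$, we have $\mathrm{err}_m\ge c\min\{1,\sqrt{\kappa/m}\}$ for all $m$.*

*(b) Let $m\le c\kappa$, and let the reward be $a\,\theta(o)$ for an unknown table $\theta\in\Pi_n$. Consider any rule that selects a policy after seeing the states and rewards produced by all policies on the $m$ scenarios. For some $\theta$, its expected value is at least $1/2$ below the optimum.*

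Thus Theorem 1 is optimal in $N$ and $H$ up to constants, at any small fixed accuracy. The proof, in Appendix C, also explains what $\kappa$ measures: one scenario visits a fraction of order $1/\kappa$ of the cells. So the number of scenarios needed merely to *visit* most entries of a table already protects every class of the same size, under any bounded drift.

### 4.4 Hashing can remove the gain

Following [12], suppose the input $p$ is first passed through a measure-preserving map that depends on the state and action. The result is another exact simulator of the same POMDP.

**Theorem 5** *Take $\Pi=\Pi_n$, $H\ge8$, a uniform initial state and any drift allowed in (2). Let the reward be $\cos(2\pi s^{(1)})$, where $s^{(1)}$ is the first coordinate of the state. There is a model of the form $g'(s,a,p)=g(s,a,\mathrm{hash}_{s,a}(p))$, with $g$ the natural model, under which $\mathrm{err}_m\ge c$ for all $m\le cN$. Here $c=c(d_S,B)>0$.*

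For $d=2$ and $H\ge N$, the natural model of this system needs $O(\log N)$ scenarios at fixed accuracy, while the hashed model needs $\Omega(N)$. The proof is in Appendix C.

## 5 Conclusions

For diffusive POMDPs, we have determined how the worst-case number of scenarios depends on the size of the policy class and on the number of decisions. When decisions are frequent, sharing the noise between policies saves two dimensions relative to the supervised learning bound.

Our results need additive noise in every coordinate, and memoryless policies that do not depend on time. They do not cover systems with degenerate noise, such as the bicycle of [12]. We have not tracked the dependence of the constants on $d_S$ and $B$, which may be exponential or worse. We also leave open whether the loss of $\alpha$ in (3) can be removed.

## References

[1] H. Bahouri, J.-Y. Chemin and R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer, 2011.

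[2] P. Bartlett and A. Tewari. Sample complexity of policy search with known dynamics. *NIPS*, 2006.

[3] R. Catellier and M. Gubinelli. Averaging along irregular curves and regularisation of ODEs. *Stochastic Process. Appl.*, 2016.

[4] A. Dalalyan and M. Reiß. Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probab. Theory Related Fields*, 2007.

[5] K. Dareiotis and M. Gerencsér. On the regularisation of the noise for the Euler–Maruyama scheme with irregular drift. *Electron. J. Probab.*, 2020.

[6] A. M. Davie. Uniqueness of solutions of stochastic differential equations. *Int. Math. Res. Not.*, 2007.

[7] F. Flandoli, M. Gubinelli and E. Priola. Well-posedness of the transport equation by stochastic perturbation. *Invent. Math.*, 2010.

[8] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 1995.

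[9] R. Jain and P. Varaiya. Simulation-based uniform value function estimates of Markov decision processes. *SIAM J. Control Optim.*, 2006.

[10] M. Kearns, Y. Mansour and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.

[11] S.-E. A. Mohammed, T. Nilssen and F. Proske. Sobolev differentiable stochastic flows for SDEs with singular coefficients: Applications to the transport equation. *Ann. Probab.*, 2015.

[12] A. Ng and M. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*, 2000.

[13] M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.*, 1987.

[14] A. M. Reppen and H. M. Soner. Deep empirical risk minimization in finance: Looking into the future. *Math. Finance*, 2023.

[15] J. Rosen. Tanaka's formula and renormalization for intersections of planar Brownian motion. *Ann. Probab.*, 1986.

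[16] A. Shaposhnikov. Some remarks on Davie's uniqueness theorem. *Proc. Edinb. Math. Soc.*, 2016.

[17] A. van der Vaart and H. van Zanten. Donsker theorems for diffusions: Necessary and sufficient conditions. *Ann. Probab.*, 2005.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] F.-Y. Wang and J.-X. Zhu. Limit theorems in Wasserstein distance for empirical measures of diffusion processes on Riemannian manifolds. *Ann. Inst. H. Poincaré Probab. Statist.*, 2023.

[20] H. Wang, S. Zheng, C. Xiong and R. Socher. On the generalization gap in reparameterizable reinforcement learning. *ICML*, 2019.

## Appendix A: Proof of Theorem 1

Constants $C,c>0$ depend only on $d_S,B,\alpha$, and may change from line to line. We write $\|\cdot\|$ for the supremum norm, $\hat{\mathbf E}$ for the average over scenarios, and

$$
\|Z\|_\psi=\inf\{a>0:\mathbf Ee^{|Z|^2/a^2}\le2\}.
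$$

We use two standard facts about this norm (see [18] for background).

* **(G1)** A sum of martingale differences with conditional norms at most $a_i$ has norm at most $C(\sum a_i^2)^{1/2}$. A Brownian stochastic integral over an interval $I$, times the indicator that its integrand stays below $a$ in size, has norm at most $Ca\sqrt{|I|}$.
* **(G2)** The maximum of at most $e^M$ variables of norm at most $a$ has mean at most $Ca\sqrt M$, for $M\ge1$. In particular, for such a family of functions of a scenario, $\mathbf E\max|\hat{\mathbf E}Z-\mathbf EZ|\le Ca\sqrt{M/m}$.

**Continuous time.** Regard functions on the torus as periodic functions on $\mathbb R^{d_S}$. Enlarge each scenario to a Brownian motion $W$ on $[0,1]$ that starts at $s_0$ and has increments $\sqrt hz_t$ over the $H$ steps.

For a path $\xi=(\xi',\xi'')$ in $\mathbb R^{d_S}\times\mathbb R$ starting at zero, put $X=W+\xi'$. The increment of a path over an interval $I$ is written $\xi(I)$. Running $\pi$ produces the path

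$$
\xi_t=\int_0^tf_\pi(X_{h\lfloor u/h\rfloor})\,du,\qquad G(\pi)=\xi''_1.
$$

For a smooth periodic field $\bar f=(\bar b,\bar R)$, let $X^{t,x}$ solve $dX=\bar b(X)\,du+dW$ from $x$ at time $t$. Let $\Phi_t(x)=\int_t^1\bar R(X^{t,x}_u)\,du$ be the reward it collects.

**Lemma 6 (Mohammed, Nilssen and Proske [11])** *Let $X^x$ solve $dX=\beta(X)\,dt+dW$ in $\mathbb R^n$ from $x$, where $\beta$ is smooth and compactly supported. For every $p\ge1$, $\sup_{x,\,t\le1}\mathbf E|\nabla_xX^x_t|^p$ is bounded by a constant that depends only on $n$, $p$ and an upper bound on $\|\beta\|$.*

A cutoff and Fatou's lemma extend this to smooth periodic drifts. Apply it with the accumulated reward as an extra coordinate. Adding an independent Brownian motion to that coordinate does not change the derivative, so

$$
\sup_{t,x}\mathbf E|\nabla\Phi_t(x)|^p\le C(p,d_S,\|\bar f\|).\qquad(4)
$$

**Frequencies.** Fix a smooth radial function $0\le\chi\le1$ that equals 1 on the ball of radius $1/2$ and vanishes outside the open unit ball. Let $f^{\le j}$ be obtained by multiplying the Fourier coefficient of $f$ at each integer frequency $\omega$ by $\chi(\omega/2^j)$. Thus $f^{\le0}$ is constant, and $\|f^{\le j}\|\le C\|f\|$. Fix $B_1=CB$ that bounds every $f_\pi$ and $f_\pi^{\le j}$.

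For $j\ge1$, the function $f^{[j]}=f^{\le j}-f^{\le j-1}$ lies in the space $\mathcal E_j$ of trigonometric polynomials with frequencies $2^{j-2}\le|\omega|\le2^j$. Let $Q_t$ be the Brownian semigroup. For $\varphi\in\mathcal E_j$,

$$
\|\nabla\varphi\|\le C2^j\|\varphi\|,\qquad\|Q_t\varphi\|\le Ce^{-ct4^j}\|\varphi\|\qquad(5)
$$

(see [1, Lemmas 2.1 and 2.4]). Vector-valued functions are treated coordinatewise.

**Lemma 7** *Let $\varphi\in\mathcal E_j$ with $\|\varphi\|\le1$, and put $r=2^{-j}$. Let $X=W+Y$, where $Y$ is adapted and $B_1$-Lipschitz in time. There is an adapted integrand $q$ with $|q|\le Cr$ such that, for every interval $I$,*

$$
\Big|\int_I\varphi(X_t)\,dt-\int_Iq\cdot dW\Big|\le C(r^2+r|I|).
$$

**Proof.** The function $u=\int_0^\infty Q_t\varphi\,dt$ solves $\frac12\Delta u=-\varphi$. By (5), $\|u\|\le Cr^2$ and $\|\nabla u\|\le Cr$. Apply Itô's formula to $u(X_t)$ and take $q=\nabla u(X)$. □

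**Proof (of Theorem 1).** Put $\eta=\sqrt{\kappa/m}$ and $L=\lceil\log_2(1/\eta)\rceil$. Returns are bounded, so we may assume that $L$ exceeds any given constant. The symbol $\Lambda$ stands for a quantity at most $CL^C\eta^{-\alpha}$, which may change from line to line. It suffices to prove $\mathrm{err}_m\le\Lambda\eta$, since $\Lambda\eta\le C\eta^{1-2\alpha}$.

Let $j_*$ be the largest integer $j\ge0$ with $4^j\le H$ and $2^{j\max(d,2)}\le N$. Put $r_*=2^{-j_*}$. Then

$$
h\le r_*^2,\qquad r_*^2N\le C\kappa,\qquad 2^{j(d-2)}\le\kappa\ \text{ for }0\le j\le j_*.\qquad(6)
$$

Set

$$
j_0=\min(j_*,L),\quad j_1=\min(j_*,8L),\quad l_0=\lceil6\log_2L\rceil,\quad l_1=l_0+j_0+j_1\le10L.
$$

A dyadic interval of length $2^{-l}$ has **level** $l$. Let $\mathcal I$ consist of the dyadic subintervals of $[0,1]$ at levels $l_0,\dots,l_1$. Those at level $l_0$ are called **blocks**, and have length $\tau=2^{-l_0}\le L^{-6}$. For a path $y$ and a block $J$, define

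$$
\|y\|_J=\sum_{l=l_0}^{l_1}\Big(\sum_{I\subset J\text{ of level }l}|y(I)|^2\Big)^{1/2}.
$$

Between any endpoint of an interval of $\mathcal I$ in $J$ and the start of $J$, the path $y$ changes by at most $\|y\|_J$.

Split the path of $\pi$ as

$$
\xi_t=\int_0^tf_\pi^{\le j_1}(X_u)\,du+e^{\rm mid}_t+e^{\rm hi}_t,\qquad e^{\rm mid}_t=\int_0^t(f_\pi^{\le j_*}-f_\pi^{\le j_1})(X_u)\,du,
$$

which defines $e^{\rm hi}$. Put

$$
E^{\rm hi}(\pi)=\sum_J\|e^{\rm hi}\|_J,\qquad E^{\rm mid}(\pi)=\sum_{I\text{ of level }l_1}|e^{\rm mid}(I)|.
$$

The proof has four parts. Parts I and II bound these two quantities, Part III proves a stability estimate, and Part IV combines them by chaining.

**Part I: High frequencies.** We show that for each fixed $\pi$,

$$
\|E^{\rm hi}(\pi)\|_\psi\le\Lambda r_*.\qquad(7)
$$

Write $f=f_\pi$, $r=r_*$ and $x_k=X_{kh}$. Let $\mathbf E_k$ be the conditional expectation at time $kh$. Define

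$$
\varphi=f-\frac1h\int_0^hQ_uf^{\le j_*}\,du.
$$

Within one step the drift moves $X$ by $O(h)$, and $\|\nabla f^{\le j_*}\|\le C/r$. Since $h\le r^2$, the increment of $e^{\rm hi}$ over step $k$ therefore has conditional mean $h\varphi(x_k)+O(hr)$. It differs from this mean by at most $Ch\le Cr\sqrt h$.

In $L^2$ we have $\varphi=\sum_{j\ge1}\varphi_j$, where $\varphi_j\in\mathcal E_j$ and $\|\varphi_j\|\le C\min(1,r^24^j)$. For $j>j_*$, take $\varphi_j=f^{[j]}$. For $j\le j_*$, the bound follows from $\|f^{[j]}-Q_uf^{[j]}\|\le Cu4^j$. Put $w=h\sum_{n\ge1}Q_{nh}\varphi$. By (5),

$$
\|w\|\le C\sum_j\min(4^{-j},r^2)\le C(1+j_*)r^2,\qquad\|\nabla w\|\le C\sum_j\min(2^{-j},r^22^j)\le Cr.
$$

Since $Q_h(h\varphi+w)=w$, we have

$$
\mathbf E_k\big[h\varphi(x_{k+1})+w(x_{k+1})\big]=w(x_k)+O(hr).
$$

The variable in brackets deviates from its conditional mean with conditional norm at most $C(h+r\sqrt h)\le Cr\sqrt h$.

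Sum over the steps contained in an interval $I$. The terms in $w$ telescope, and the ends of $I$ contribute $O(h)$. By (G1),

$$
e^{\rm hi}(I)=M(I)+O\big((1+j_*)r^2+r|I|\big),\qquad\|M(I)\|_\psi\le Cr\sqrt{|I|}.
$$

At a fixed level the lengths $|I|$ sum to one. Jensen's inequality thus gives $\|(\sum_I|M(I)|^2)^{1/2}\|_\psi\le Cr$. The error terms at that level have Euclidean norm at most

$$
C(1+j_*)r^2\,2^{l_1/2}+Cr\le C(1+j_1)2^{l_0/2}r.
$$

Here we used $l_1\le l_0+2j_1$ and the fact that $(1+j)2^{-j}$ is nonincreasing on the integers $j\ge0$. There are $O(L)$ levels and $O(L^6)$ blocks, so (7) follows.

**Part II: Middle frequencies.** We show that

$$
\mathbf E\max_\pi\hat{\mathbf E}E^{\rm mid}(\pi)\le C\eta.\qquad(8)
$$

If $j_*\le8L$, then $E^{\rm mid}=0$. So assume $j_1=8L<j_*$.

Let $\mathcal Y$ be the set of $B_1$-Lipschitz paths starting at zero. For each scenario $i$, choose $y^i\in\mathcal Y$ and a sign function $\sigma^i:[0,1]\to\{-1,1\}$ that is constant on each interval of level $l_1$. With $X^i=W^i+y^i$, define the signed measure

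$$
\mu(\varphi)=\frac1m\sum_{i=1}^m\int_0^1\sigma^i(t)\varphi(X^i_t)\,dt.
$$

All suprema in this part include these choices, which may depend on the scenarios. It suffices to bound $\mathbf E\sup\sum_{j_1<k\le j_*}\mu(f_\pi^{[k]})$ for each coordinate of the field.

Fix $k>j_1$ and put $r=2^{-k}$. Note that $2^{l_1}\le r^{-4/3}$. The set $\mathcal Y$ contains an $r^{4/3}$-net, in the supremum norm, of size $\exp(Cr^{-4/3})$. For any fixed subspace $\mathcal E\subset\mathcal E_k$, we claim that

$$
\mathbf E\sup_{\varphi\in\mathcal E,\ \|\varphi\|\le1}\mu(\varphi)\le C\Big(r\sqrt{\dim\mathcal E/m}+r^{1/3}\Big).\qquad(9)
$$

By (5), moving each $y^i$ to the net changes $\mu(\varphi)$ by at most $Cr^{1/3}$. At the cost of a factor of two, we may restrict $\varphi$ to a $\frac12$-net of the unit ball, of size $5^{\dim\mathcal E}$. This leaves $\exp(C\dim\mathcal E+Cmr^{-4/3})$ deterministic choices of function, paths and signs. For each choice, Lemma 7 writes $\mu(\varphi)$ as a variable of norm $O(r/\sqrt m)$ plus an error $O(r^22^{l_1}+r)=O(r^{2/3})$. Now (G2) gives (9).

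Each coordinate of $f_\pi$ is a fixed function of the state plus a bounded function of the observation. For the fixed function, use (9) with $\dim\mathcal E\le1$. For the other part, use it with $\dim\mathcal E\le C2^{kd}$. When $d\ne2$, the sums over $k$ are geometric, and (6) gives (8).

When $d=2$, the function of the observation needs a sharper argument. We now work on the two-dimensional torus. Cauchy–Schwarz and the bounded overlap of the frequency bands give

$$
\sum_{j_1<k\le j_*}\mu(f^{[k]})\le C\|f\|\Big(\sum_{j_1<k\le j_*}\|\mu^{[k]}\|_{L^2}^2\Big)^{1/2}.
$$

So it is enough to prove

$$
\mathbf E\sup\|\mu^{[k]}\|_{L^2}^2\le C(1/m+r^{1/4}).\qquad(10)
$$

Indeed, the right sides of (10) sum to at most $C(j_*/m+2^{-2L})\le C\eta^2$.

*An occupation bound.* Let $\mathrm{Occ}(r)$ be the greatest time that $W+y$ spends in a ball of radius $r$, over all balls and all $y\in\mathcal Y$. We claim that for all $p\ge1$ and $\beta>0$,

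$$
\|\mathrm{Occ}(r)\|_{L^p}\le C_{p,\beta}\,r^{2-\beta}\qquad(0<r\le1).\qquad(11)
$$

Divide $[0,1]$ into $\lceil1/r\rceil$ equal intervals. Let $M$ be the greatest time that $W$ itself spends in a ball of radius $(B_1+1)r$. Let $\rho$ be one plus the largest oscillation of $W$ on an interval, divided by $\sqrt r$.

From any starting point, the expected time in a fixed ball of radius $Cr$ is $O(r^2\log(2/r))$. Kac's moment formula and a covering by $O(r^{-2})$ balls give $\|M\|_{L^p}\le C_{p,\beta}r^{2-\beta}$. Gaussian tails give $\|\rho\|_{L^p}\le C_{p,\beta}r^{-\beta}$.

During one interval, $W+y$ spends time at most $M$ in a given ball of radius $r$. If it meets that ball, then throughout the interval it stays in the concentric ball of radius $C\rho\sqrt r$. The larger ball is covered by $C\rho^2$ balls of radius $\sqrt r$, so there are at most $C\rho^2\,\mathrm{Occ}(\sqrt r)/r$ such intervals. Hence

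$$
\mathrm{Occ}(r)\le CM\rho^2\,\mathrm{Occ}(\sqrt r)/r.
$$

By Hölder's inequality, if all the $L^p$ norms of $\mathrm{Occ}(r)$ are $O(r^a)$, then they are $O(r^{a'})$ for every $a'<1+a/2$. Starting from $a=0$ and iterating proves (11).

*Proof of (10).* Let $K\in\mathcal E_k$ be the kernel of the operation $f\mapsto(f^{[k]})^{[k]}$. It is even, and $|K(x)|\le Cr^{-2}(1+|x|/r)^{-3}$, where $|x|$ is the distance to zero on the torus. We have $\|\mu^{[k]}\|_{L^2}^2=m^{-2}\sum_{i,i'}\Gamma_{ii'}$, where

$$
\Gamma_{ii'}=\int_0^1\!\!\int_0^1\sigma^i(t)\sigma^{i'}(u)K(X^i_t-X^{i'}_u)\,du\,dt.
$$

For each scenario,

$$
\sup_{y,x}\int_0^1|K(x-W_u-y_u)|\,du\le Cr^{-2}\,\mathrm{Occ}(r).
$$

By (11), this is at most $\Theta=r^{-1/12}$ for both $i$ and $i'$, except with probability $Cr^3$. Since $|\Gamma_{ii'}|\le Cr^{-2}$ always, the exceptional event contributes $O(r)$. Work on its complement.

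The functions $F_t(x)=\int_0^t\sigma^{i'}(u)K(x-X^{i'}_u)\,du$ lie in $\mathcal E_k$ and are bounded by $\Theta$. By (5), moving the two paths to the net, one at a time, changes $\Gamma_{ii'}$ by at most $C\Theta r^{1/3}$. Now fix net paths and signs.

* If $i\ne i'$, then $\Gamma_{ii'}=\int\sigma^i(t)F_1(X^i_t)\,dt$. Condition on $W^{i'}$ and apply Lemma 7. This gives a stochastic integral with integrand $O(\Theta r)$, plus an error $O(\Theta r^{2/3})$.
* If $i=i'$, then $\Gamma_{ii}=2\int\sigma^i(t)F_t(X^i_t)\,dt$. As in [15], apply Itô's formula to $u_t(X^i_t)$, where $u_t=\int_0^\infty Q_sF_t\,ds$ is a finite Fourier sum with adapted Lipschitz coefficients. We obtain the same two terms, and one more from the time derivative of $u_t$. That derivative, evaluated at $X^i_t$, is $\sigma^i(t)\int_0^\infty Q_sK(0)\,ds=O(1)$.

There are $\exp(Cr^{-4/3})$ choices for the pair. By (G1) and (G2),

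$$
\mathbf E\sup|\Gamma_{ii'}|\le C\big(\mathbf 1\{i=i'\}+\Theta r^{1/3}\big)=C\big(\mathbf 1\{i=i'\}+r^{1/4}\big).
$$

This proves (10), and hence (8).

**Part III: Stability around a coarse field.** The fields $f_\pi^{\le j}$ lie in a bounded part of an affine space of dimension $O(2^{jd})$. So there are nested partitions of $\Pi$, indexed by $0\le j\le j_1$, with two properties:

* the $j$-th partition has at most $\exp(CL2^{jd})$ classes;
* within each of its classes, the fields $f_\pi^{\le j}$ are within $\eta$ of one another.

Fix a representative of each class, and let $\pi_j$ represent the $j$-th class of $\pi$. Put

$$
\bar f_j=f_{\pi_j}^{\le j},\qquad\phi_j=f_{\pi_j}^{[j]}.
$$

Then $\|\bar f_j-f_\pi^{\le j}\|\le\eta$ and $\|\phi_j-f_\pi^{[j]}\|\le2\eta$. Let $\bar G_j=\Phi_0(s_0)$ be the continuous-time return of the field $\bar f_j$.

Fix an $\eta$-net $\mathcal G$ of the torus, of size $O(\eta^{-d_S})$. Let $\bar f$ be one of the fields $\bar f_j$. Let $\varphi\in\mathcal E_k$ be fixed, with $k\le j_1$ and $\|\varphi\|\le C$. For $I\in\mathcal I$ lying in a block that starts at time $t$, define

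$$
Z_I=\frac{2^k}{\sqrt{|I|}}\max_{x\in\mathcal G}\sup_z\Big|\int_I\varphi(X^{t,x}_u+z)\,du\Big|.
$$

For fixed $x$ and $z$, the normalized integral has norm $O(1)$ conditionally on the past of $I$. This is trivial if $|I|\le4^{-k}$, and follows from Lemma 7 otherwise. As a function of $z$ the integral lies in $\mathcal E_k$. By (5), its supremum is at most twice its maximum over a grid of $O(2^{kd_S})$ points.

A union bound over $2^{CL}$ pairs $(x,z)$ now gives a constant $C_0$ for which $U_I=(Z_I-C_0\sqrt L)_+$ satisfies

$$
\Pr(U_I>u\mid\text{past of }I)\le2^{-20L}e^{-cu^2}\qquad(u\ge0).
$$

Put $T(\bar f,\varphi)=\sum_{I\in\mathcal I}\sqrt{|I|}\,U_I$. At each level, the conditional means of the terms sum to $O(1)$, and (G1) applies to the centered terms. Therefore

$$
\|T\|_\psi\le CL,\qquad\Pr(T\ne0)\le2^{1-10L}.\qquad(12)
$$

Call a scenario **stable at $j$** if both of the following hold for the field $\bar f_j$:

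(i) $T(\bar f_j,f_{\pi_j}^{[k]})=0$ for $1\le k\le j$.

(ii) $|\Phi_t(x)-\Phi_t(x')|\le\eta^{-\alpha}(|x-x'|+\eta)$ for all $x,x'$ and all block endpoints $t$.

This event depends on $\pi$ only through $\pi_j$. Every scenario is stable at $0$, because $\bar f_0$ is constant. For $p>d_S$, Morrey's inequality bounds the left side of (ii) by

$$
C_p\|\nabla\Phi_t\|_{L^p}\,\eta^{-d_S/p}\,(|x-x'|+\eta).
$$

Choose $p$ with $\alpha p\ge d_S+5$. Then (4), Markov's inequality and (12) give

$$
\Pr(\text{not stable at }j)\le C\eta^4.\qquad(13)
$$

**Lemma 8** *Let $j\le j_0$ and $j\le j'\le j_1$, and suppose the scenario is stable at $j$. Let $\xi$ be any $B_1$-Lipschitz path starting at zero, not necessarily adapted. With $X=W+\xi'$, define $e$ by*

$$
\xi_t=\int_0^t\Big(\bar f_j+\sum_{j<k\le j'}\phi_k\Big)(X_u)\,du+e_t.
$$

*Then*

$$
|\xi''_1-\bar G_j|\le\Lambda\Big(2^{-j}+\sum_{j<k\le j'}2^{-k}T(\bar f_j,\phi_k)+\sum_J\|e\|_J\Big).
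$$

**Proof.** Fix a block $J=[t,t']$. Choose $x$ in the periodic extension of $\mathcal G$ within $\eta$ of $X_t$, and let $\bar X=X^{t,x}$ for the field $\bar f_j$. On $J$, put

$$
y=X-\bar X,\qquad\zeta_u=\xi_u-\xi_t-\int_t^u\bar f_j(\bar X_s)\,ds.
$$

The path $y$ is $2B_1$-Lipschitz and satisfies $|y_t|\le\eta$. Its increments are those of the first $d_S$ coordinates of $\zeta$.

Consider a component $\varphi\in\mathcal E_k$, which is $f_{\pi_j}^{[k]}$ if $1\le k\le j$ and $\phi_k$ if $j<k\le j'$. Write $r=2^{-k}$, $T=T(\bar f_j,\varphi)$ and $A_I(z)=\int_I\varphi(\bar X_u+z)\,du$. We have $\|A_I\|\le r\sqrt{|I|}Z_I$. By (5),

$$
|A_I(z)-A_I(z')|\le C\sqrt{|I|}\,Z_I\min(|z-z'|,r)\le C\sqrt{|I|}\big(\sqrt L\,|z-z'|+rU_I\big).\qquad(14)
$$

Let $y_I$ be the value of $y$ at the left endpoint of $I$. For $I_0\in\mathcal I$ contained in $J$, approximate $\int_{I_0}\varphi(X)$ by the sums $\sum_IA_I(y_I)$ over successively finer dyadic partitions of $I_0$. Splitting $I$ into halves $I^-,I^+$ changes the sum by

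$$
A_{I^+}\big(y_I+y(I^-)\big)-A_{I^+}(y_I).
$$

At level $l_1$, the remaining error is at most $C2^{k-l_1}|I_0|\le C2^{-j}|I_0|$. Apply (14), sum over all $I_0\subset J$ of a fixed level, and use Cauchy–Schwarz at each finer level. This gives

$$
\sum_{I_0}\Big|\int_{I_0}\varphi(X_u)\,du-A_{I_0}(y_{I_0})\Big|\le C\big(\sqrt{L\tau}\,\|\zeta\|_J+rT+2^{-j}\big).\qquad(15)
$$

If $k>j$, the vector $(A_{I_0}(y_{I_0}))_{I_0}$ has Euclidean norm at most $Cr(1+T)$.

If $k\le j$, then $T=0$ by (i), and this component enters $\zeta(I_0)$ as $\int_{I_0}\varphi(X)-A_{I_0}(0)$. Since $|y_{I_0}|\le\eta+\|\zeta\|_J$, (14) shows that the vector $(A_{I_0}(y_{I_0})-A_{I_0}(0))_{I_0}$ has Euclidean norm at most $C\sqrt{L\tau}\,(\eta+\|\zeta\|_J)$.

The constant part of $\bar f_j$ cancels in $\zeta$. Sum these estimates and (15) over the $O(L)$ components and $O(L)$ levels. Since $\eta\le2^{1-j}$, we obtain

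$$
\|\zeta\|_J\le CL^{5/2}\sqrt\tau\,\|\zeta\|_J+CL^2\Big(2^{-j}+\sum_{j<k\le j'}2^{-k}T(\bar f_j,\phi_k)\Big)+\|e\|_J.
$$

As $\tau\le L^{-6}$ and $L$ is large, the first term on the right can be absorbed into the left side.

Finally, $\Phi_t(x)$ equals the reward of $\bar X$ on $J$ plus $\Phi_{t'}(\bar X_{t'})$. Applying (ii) at $t$ and at $t'$ gives

$$
|\xi''(J)+\Phi_{t'}(X_{t'})-\Phi_t(X_t)|\le C\eta^{-\alpha}(\|\zeta\|_J+\eta).
$$

Summed over the $O(L^6)$ blocks, the expression inside the absolute value telescopes to $\xi''_1-\bar G_j$. □

**Part IV: Chaining.** We use adaptive truncation, in the manner of [13]. For a policy and a scenario, let $\nu$ be the largest $j\le j_0$ such that the scenario is stable at $0,\dots,j$. Then

$$
G(\pi)=\bar G_0+\sum_{j<j_0}(\bar G_{j+1}-\bar G_j)\mathbf 1\{\nu>j\}+\big(G(\pi)-\bar G_\nu\big).\qquad(16)
$$

We bound $\mathbf E\max_\pi|\hat{\mathbf E}(\cdot)-\mathbf E(\cdot)|$ for each term. The first term is deterministic and contributes nothing.

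The $j$-th term of the sum depends on $\pi$ only through its $(j+1)$-th class. Apply Lemma 8 to the solution for the field $\bar f_{j+1}$, with $j'=j+1$. Here $e$ is $\eta$-Lipschitz, so (12) shows that the term has norm at most $\Lambda2^{-j}$. By (G2) and (6), it contributes at most $\Lambda2^{-j}\sqrt{2^{jd}/m}\le\Lambda\eta$.

For the last term, apply Lemma 8 to the path of $\pi$, with $j=\nu$ and $j'=j_1$. Now $e$ is $e^{\rm hi}+e^{\rm mid}$ plus a $CL\eta$-Lipschitz path. For $1\le k\le j_1$, put

$$
M_k=\mathbf 1\{\nu<k\}\Big(1+\sum_{j<k,\ j\le j_0}T(\bar f_j,\phi_k)\Big).
$$

We have $2^{-\nu}\le r_*+\eta+2\sum_k2^{-k}M_k$. Hence

$$
|G(\pi)-\bar G_\nu|\le\Lambda\big(r_*+E^{\rm hi}\big)+\Lambda\Big(\eta+E^{\rm mid}+\sum_k2^{-k}M_k\Big).\qquad(17)
$$

Clip $G(\pi)-\bar G_\nu$ at plus or minus the first term on the right of (17). By (7), the clipped variable has norm at most $\Lambda r_*$. There are at most $2^N$ such variables, so by (G2) and (6) they contribute at most $\Lambda r_*\sqrt{N/m}\le\Lambda\eta$.

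What remains after clipping is bounded in size by the second term of (17), which we call $Y(\pi)$. It contributes at most

$$
\mathbf E\max_\pi\hat{\mathbf E}Y(\pi)+\max_\pi\mathbf EY(\pi)\le2\,\mathbf E\max_\pi\hat{\mathbf E}Y(\pi).
$$

The part involving $E^{\rm mid}$ is bounded by (8). The variable $M_k$ depends on $\pi$ only through its $k$-th class, and $\|M_k\|_\psi\le CL^2$. If $k\le j_0$, then (13) and Cauchy–Schwarz give $\mathbf EM_k\le\Lambda\eta$. If $k>j_0$, then $j_0=L$ and $2^{-k}\le\eta$. In both cases, (G2) and (6) give

$$
\mathbf E\max_\pi\hat{\mathbf E}\,2^{-k}M_k\le\Lambda\eta+\Lambda2^{-k}\sqrt{2^{kd}/m}\le\Lambda\eta.
$$

There are $O(L)$ terms in all. Hence $\mathrm{err}_m\le\Lambda\eta$, and the theorem follows. □

## Appendix B: Proof of Theorem 3

**Proof (of Theorem 3).** Order the $mH$ decisions by scenario and then by time. Under any fixed rule for choosing actions from the past, each observation has conditional density at most $\rho=CH^{d/2}$, where we take $\rho\ge1$.

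Put $U=\lceil C_1mH\rho\rceil$ for a large constant $C_1$, and let $a=U^{-3}$. By Haussler's bound [8], $\Pi$ contains a subset $\Pi'$ of size $(C/a)^v$ such that every $\pi$ differs from some $\pi'\in\Pi'$ on a set of Lebesgue measure at most $a$.

*Few disagreements.* Fix $\pi'$. Its disagreement sets with members of $\Pi$ form a class of VC dimension at most $v$. Let $q$ be the probability that $4v$ independent uniform points all lie in one such set of measure at most $a$.

Draw $\lfloor4v/a\rfloor$ further points. By Markov's inequality, with probability at least $1/2$ at most $8v$ of them fall in that set. By Sauer's lemma, the class has at most $(8e/a)^v$ traces on the combined sample. Under a random permutation, the first $4v$ points lie in a given trace of size at most $12v$ with probability at most $(3a)^{4v}$. Hence

$$
q\le2(8e/a)^v(3a)^{4v}\le(Ca^3)^v.
$$

Suppose some $\pi$ disagrees with its approximation $\pi'$ at $4v$ or more decisions along its own trajectories. Up to the $4v$-th disagreement, those trajectories are produced by running $\pi'$ and flipping the action at a specified set of $4v$ decisions. For fixed $\pi'$ and a fixed set of decisions, the corresponding observations have joint density at most $\rho^{4v}$. A union bound shows that the event has probability at most

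$$
(C/a)^v(mH\rho)^{4v}(Ca^3)^v\le1/m.
$$

*Encoding the disagreements.* Label an observation by the integer $\lfloor2^Uo^{(1)}\rfloor$, where $o^{(1)}\in[0,1)$ is its first coordinate. Except with probability $2^{mH}(mH)^2\rho\,2^{-U}\le1/m$, the $mH$ labels are distinct for every sequence of actions.

The product of their pairwise differences then has at most $U(mH)^2\le U^3$ prime factors. For large $C_1$, there are more than $U^3$ primes in $[U^4,2U^4]$. So the labels have distinct residues modulo one of these primes.

Let $\Pi''$ contain every policy obtained as follows. Choose $\pi'\in\Pi'$, a prime in $[U^4,2U^4]$, and at most $\min(4v,mH)$ residues. Then flip $\pi'$ wherever the label has one of these residues. We have $\log_2|\Pi''|\le Cv\log(2mH)$, and each flipped set has measure at most $2mH/U^4\le a$.

Outside the two exceptional events, every $\pi\in\Pi$ has exactly the same $m$ trajectories as some $\pi''\in\Pi''$ that differs from it on measure at most $2a$. Thus $\hat V(\pi)=\hat V(\pi'')$ and $|V(\pi)-V(\pi'')|\le CH\rho a\le C/m$. The uniform error of $\Pi$ therefore exceeds that of $\Pi''$ by at most $C/m$ in expectation. Apply Theorem 1 to $\Pi''$. □

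## Appendix C: Proofs of Theorems 4 and 5

**Proof (of Theorem 4).** With zero drift, the observations form a stationary Gaussian random walk that does not depend on the policy. Fix a cell, and let

$$
\ell=n^dh\sum_{t<H}\mathbf 1\{o_t\in\text{cell}\},\qquad\text{so that }\mathbf E\ell=1.
$$

Put $q(u)=\min(1,n^{-d}u^{-d/2})$, with $q(0)=1$. From any starting point $x$, the walk is in the cell at step $t<H$ with probability at most $Cq(th)$. If $x$ is in the cell, this probability is also at least $cq(th)$. Moreover,

$$
n^dh\sum_{t<H}q(th)\asymp n^d\Big(h+\int_0^1q(u)\,du\Big)\asymp\kappa.
$$

Thus $\mathbf E_x\ell\le C\kappa$ for all $x$, and $\mathbf E_x\ell\ge c\kappa$ for $x$ in the cell.

(a) A table may choose the sign in each cell separately. By symmetry between cells, $\mathrm{err}_m=\mathbf E|\hat{\mathbf E}\ell-1|$.

Let $\lambda_\omega$ be the Fourier coefficients of $n^d$ times the indicator of the cell. Then

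$$
\mathrm{Var}\,\ell=\sum_{\omega\ne0}|\lambda_\omega|^2\,h^2\sum_{t,t'<H}e^{-2\pi^2|\omega|^2h|t-t'|}\ge c\sum_{\omega\ne0}|\lambda_\omega|^2\big(h+|\omega|^{-2}\big).
$$

We have $\sum_{\omega\ne0}|\lambda_\omega|^2=n^d-1$, and $|\lambda_\omega|\ge c$ when $|\omega|_\infty\le n/2$. It follows that $\mathrm{Var}\,\ell\ge c\kappa$.

Ordering the visit times and using the Markov property gives $\mathbf E\ell^p\le p!\,(C\kappa)^{p-1}$. So for $m\ge\kappa$, the sum $\Sigma$ of $m$ independent copies of $\ell-1$ has $\mathbf E\Sigma^2\ge cm\kappa$ and $\mathbf E\Sigma^4\le Cm^2\kappa^2$. By Hölder's inequality,

$$
\mathbf E|\Sigma|\ge(\mathbf E\Sigma^2)^{3/2}(\mathbf E\Sigma^4)^{-1/2}\ge c\sqrt{m\kappa}.
$$

This proves (a) for $m\ge\kappa$. Monotonicity of $\mathrm{err}_m$ covers smaller $m$.

(b) Continue the walk for $2H$ steps, which doubles the mean of $\ell$. The Markov property at the first visit shows that the cell is visited within the first $H$ steps with probability at most $C/\kappa$. (Likewise, $\mathbf E\ell=1$ shows that this probability is at least $c/\kappa$.)

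Draw $\theta$ uniformly from $\Pi_n$. Its signs on unvisited cells are independent of everything the rule sees. So the expected value of the selected policy is at most the expected fraction of visited cells, which is at most $Cm/\kappa\le1/2$. The optimal value is 1. □

**Proof (of Theorem 5).** Divide the state space into finitely many very small cubes. Split the binary digits of $p$ into independent uniform vectors, one for each pair of a small cube and an action. Let $\mathrm{hash}_{s,a}(p)$ be the vector belonging to $a$ and the cube of $s$.

We first show that every policy has $\mathrm{Var}(G\mid s_0)\ge c$. Without drift, there is probability at least $c$ that the first coordinate stays within $1/10$ of $0$ at all steps $t\ge H/8$. The same holds with $1/2$ in place of $0$. These events force $G\ge1/4$ and $G\le-1/4$, respectively. The likelihood ratio of the driftless law to the true law has second moment at most $e^{4B^2}$ under the true law. By Cauchy–Schwarz, both events still have probability at least $c$ in the presence of drift.

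By the Gilbert–Varshamov bound, there are $e^{cN}$ tables, any two of which differ on at least a quarter of the cells. With probability at least $1/4$, two such tables take different actions at $s_0$. They then use independent noise until they occupy the same small cube at the same time. The probability of such a meeting tends to zero with the size of the cubes. So, for small enough cubes, the centered returns $\gamma_\pi=G(\pi)-V(\pi)$ of any two of these tables satisfy

$$
\mathbf E(\gamma_\pi-\gamma_{\pi'})^2\ge c_1.
$$

By Hoeffding's inequality, the corresponding empirical mean is at least $c_1/2$ except with probability $e^{-c_2m}$. If $m\le c_3N$, we can keep $\lfloor e^{c_2m/2}\rfloor$ of the tables. With probability at least $1/2$, all pairs of them are then separated in this way.

Let $\gamma_\pi^i$ be the centered return on scenario $i$, and let $Z_1,\dots,Z_m$ be independent standard Gaussians. For $m$ larger than a constant, Sudakov's inequality [18] gives

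$$
\mathbf E\max_\pi\Big|\frac1m\sum_iZ_i\gamma^i_\pi\Big|\ge c_4.
$$

Truncate the $Z_i$ at a level $K$, and use $|\gamma_\pi|\le2$. The contraction and symmetrization inequalities bound the left side by

$$
2K\,\mathrm{err}_m+2\,\mathbf E\big[|Z_1|\mathbf 1\{|Z_1|>K\}\big].
$$

Taking $K$ to be a large constant gives $\mathrm{err}_m\ge c$. Monotonicity covers the remaining small values of $m$, after decreasing the constant in the condition $m\le cN$. □
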